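# Dating a change of long-range dependence from a single log-scale diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-scale diagram of a series of length $N$ lists the logarithms of its decimated wavelet sample variances at the scales $a_N,2a_N,\dots,\ell a_N$. Each variance is an average over the whole record. We ask whether the diagram can nevertheless tell when the memory parameter changed. We consider independent Gaussian long-memory segments of lengths proportional to $N$, a smooth compactly supported wavelet, and $N^{1/5}\ll a_N\ll N$. Put $n=N/a_N$. If $\ell\le n^{2/5-\varepsilon}$, the diagram is close in total variation to a Gaussian vector whose law ignores the order of the segments. If $\ell\ge n^{2/5+\varepsilon}$ and adjacent segments have different memory parameters, an explicit function of the diagram consistently locates the first change that borders a segment of strongest memory. The critical exponent for dating a single change is therefore $2/5$.

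**Résumé. Dater une rupture de longue mémoire à partir d'un seul diagramme log-échelle.** Pour deux segments gaussiens indépendants de paramètres de mémoire distincts, une ondelette régulière à support compact et $N^{1/5}\ll a_N\ll N$, le nombre critique d'échelles permettant de dater la rupture est $(N/a_N)^{2/5+o(1)}$.

## Version française abrégée

Bardet et Kammoun [5,6] localisent les ruptures du paramètre de mémoire en recalculant des variances d'ondelettes sur chaque segment candidat. Les méthodes fondées sur le périodogramme [4,13] ou sur des sommes cumulées [12] utilisent aussi des sous-échantillons. Le diagramme log-échelle [1] de la série entière garde-t-il, à lui seul, une trace de la date d'une rupture ? Les théorèmes limites de [2,3,16], qui concernent un nombre fixé d'échelles ou des échelles dyadiques, ne permettent pas de trancher.

Nous répondons pour des segments gaussiens indépendants, sous les hypothèses de la section 1. En dessous de $n^{2/5-\varepsilon}$ échelles, aucun test ne distingue asymptotiquement deux ordres des segments (Théorème 1.1 et Corollaire 1.2). Avec $n^\varepsilon$ échelles, on estime pourtant déjà la durée du segment de plus forte mémoire, s'il est unique (Proposition 1.3). Au-delà de $n^{2/5+\varepsilon}$ échelles, les grilles de deux échelles voisines agissent comme un vernier et révèlent la première rupture bordant un segment de plus forte mémoire (Théorème 1.4). La section 2 traite une rupture unique, puis un épisode transitoire. Les preuves sont dans la section 3.

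## 1. Assumptions and main results

Fix $m\ge0$. Let $0=k_0<\dots<k_{m+1}=N$ be integers with $k_j/N\to\tau_j$, where $0=\tau_0<\dots<\tau_{m+1}=1$. Put $\nu_j=(k_{j+1}-k_j)/N$. We observe $X_t=X^{(j)}_{t-k_j}$ for $k_j\le t<k_{j+1}$. The next three assumptions hold throughout.

**Assumption LRD.** The $X^{(j)}$ are independent centered stationary Gaussian sequences, with covariances $\int_{-\pi}^{\pi}e^{ih\lambda}f_j(\lambda)d\lambda$, where
$$f_j(\lambda)=|\lambda|^{-D_j}f_j^*(\lambda),\qquad 0<D_j<1,\qquad f_j^*(0)>0,\qquad |f_j^*(\lambda)-f_j^*(0)|\le C\lambda^2 .$$

**Assumption W.** The real function $\psi\in C^\infty(\mathbb R)$ is nonzero, is supported in $[0,1]$, and has integral zero.

**Assumption S.** The integer $a=a_N$ satisfies $n:=N/a\to\infty$ and $a^5/N\to\infty$.

The spectral condition and the condition on $a_N$ are those of [5,6]. We add independence of the segments and ask for a smoother wavelet. Segment $j$ is called *dominant* if $D_j=D:=\max_iD_i$.

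As in [5], define
$$e_X(A,b)=\frac1{\sqrt A}\sum_t\psi\Big(\frac{t-b}A\Big)X_t,\qquad S_r=\frac rn\sum_{p=0}^{[n/r]-1}e_X^2(ra,rap).$$
The *diagram* is $(\log S_r)_{1\le r\le\ell}$. Every test and estimator below uses only the diagram, $N$, $a$ and $\psi$.

Write $\hat g(u)=\int g(x)e^{-iux}dx$ and $\mathbf e(x)=e^{2\pi ix}$. Define $\phi_j$ and, for $q\in\mathbb Z$, $b_{j,q}$ by
$$\hat\phi_j(u)=\sqrt{2\pi f_j^*(0)}\,|u|^{-D_j/2}\hat\psi(u),\qquad b_{j,q}(u)=\hat\phi_j(u+2\pi q)\overline{\hat\phi_j(u)} .$$
Set $\beta_j=\|\phi_j\|_2^2$, $\mu_r=\sum_j\nu_j\beta_j(ra)^{D_j}$, $\theta_{j,r}=(ra)^{D_j}/\mu_r$ and
$$\Gamma_{rs}=\frac{\sqrt{rs}}{\pi}\sum_j\nu_j\theta_{j,r}\theta_{j,s}\sum_{q/r=q'/s}\int b_{j,q}(ru)\overline{b_{j,q'}(su)}\,du,\qquad 1\le r,s\le\ell. \tag{1}$$

**Theorem 1.1.** *If $\ell\le n^{2/5-\varepsilon}$ for some $\varepsilon>0$, then*
$$d_{TV}\Big(\big(\sqrt{n/r}\,(\log S_r-\log\mu_r)\big)_{r\le\ell},\ \mathcal N(0,\Gamma)\Big)\longrightarrow0 .$$

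Neither $\mu$ nor $\Gamma$ involves the positions of the segments. Hence:

**Corollary 1.2.** *Suppose that two models spend the same total time at each value of $(D_j,f_j^*(0))$. If $\ell\le n^{2/5-\varepsilon}$, the total variation distance between their diagrams tends to zero.*

A duration can still be read from the roughness of the diagram. Let
$$\sigma^2(D_j)=\frac1{\pi\beta_j^2}\sum_{q\ne0}\|b_{j,q}\|_2^2 .$$
For given $\psi$, this is a positive continuous function of $D_j\in(0,1)$ alone. Extend it by $1$ outside $(0,1)$. Let $\Delta$ denote the forward difference in $r$.

**Proposition 1.3.** *Suppose that segment $j$ is the only dominant one. Let $0<\gamma<2/5$ and $L=[n^\gamma]$, and fix an integer $d>1/(2\gamma)$. Then, in probability,*
$$\hat\nu:=\binom{2d}{d}\sigma^2\Big(\log_2\frac{S_2}{S_1}\Big)\Big/\Big(\frac nL\sum_{r=L}^{2L-1}\frac{(\Delta^d\log S_r)^2}{r}\Big)\longrightarrow\tau_{j+1}-\tau_j .$$

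For dates we use the following condition from [5].

**Assumption C.** $D_{j+1}\neq D_j$ for $0\le j<m$.

Let $2/5<\gamma<1/2$ and $L=[n^\gamma]$. Fix a nonzero function $w\ge0$ in $C_c^\infty((1,2))$, and put
$$P(x)=\frac{n^2}{L^4S_L^2}\sum_r w\Big(\frac rL\Big)(S_{r+1}-S_r)^2\,\mathbf e\Big(\frac{-x}{r(r+1)}\Big).$$
Let $\hat x$ be the smallest integer in $[L\sqrt n,n]$ with $|P(\hat x)|\ge1/\log n$, or $n$ if there is none. Put $\hat k=a\hat x$. This estimator needs only $\ell\ge 2L$.

**Theorem 1.4.** *Let $m\ge1$ and let Assumption C hold. Let $k^\dagger$ be the smallest positive endpoint of a dominant segment. Then*
$$\mathbb P\big(|\hat k-k^\dagger|/N\le n^{2\gamma-1}\log n\big)\longrightarrow1 .$$

**Remark 1.** The exponent comes from a vernier effect. In units of $a$, the grids of steps $r$ and $r+1$ realign with period $r(r+1)$. An incomplete period at the end of a dominant segment changes $\mathbb E(S_{r+1}-S_r)^2$ by a relative amount of order $r^2/n$, with a phase that records the date. Averaging over $\ell$ scales reduces the noise to $\ell^{-1/2}$, and the two balance at $\ell=n^{2/5}$. Theorem 1.1 shows that no other function of the diagram achieves a smaller exponent.

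**Remark 2.** For $m=0$ and fixed $\ell$, the weak-convergence form of Theorem 1.1 is the central limit theorem of [3], on which [5] rests. Undecimated and dyadic versions are in [2] and [16]. The simulations in [6] let $\ell$ grow with $N$, but the theory there keeps it fixed. We know of no earlier result on dating a change from the whole-sample diagram. The procedures of [4,5,12,13] use time-localized statistics, and with the raw data one can reach the rate $1/N$ in parametric models [13].

**Remark 3.** We do not settle the window $\ell=n^{2/5+o(1)}$. When there are several changes, Theorem 1.4 locates only one of them.

## 2. Applications

### 2.1. Long memory Gaussian processes with one change

**Corollary 2.1.** *Let $m=1$, $k_1=[N\tau]$, $D_0\ne D_1$ and $\varepsilon>0$.*

1. *Suppose that $\ell$ is fixed and $a^{1+2|D_1-D_0|}/N\to\infty$. Then there is a stationary model that no test separates from $X$ with both errors tending to zero.*
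2. *If $\ell\ge n^\varepsilon$, then $\min(\tau,1-\tau)$ can be estimated consistently.*
3. *If $\ell\le n^{2/5-\varepsilon}$ and $\tau\neq1/2$, no estimator of the change fraction is consistent both for $X$ and for the model with its two segments exchanged.*
4. *If $\ell\ge n^{2/5+\varepsilon}$, then for each $\kappa>0$ a suitable $\gamma$ gives $\hat k/N-\tau=O_P(n^{-1/5+\kappa})$.*

*Proof.* Items 2, 3 and 4 follow from Proposition 1.3, Corollary 1.2 and Theorem 1.4. For item 1, let $j$ be dominant, let $\nu=\lim\nu_j$, and take the stationary model with spectral density $\nu f_j$. The values of $\log\mu_r$ in the two models differ by $O(a^{-|D_1-D_0|}+1/N)=o(n^{-1/2})$. The matrices (1) tend to $\Gamma_*/\nu$ and $\Gamma_*$, where $\Gamma_*$ is invertible by Lemma 3.3. By Theorem 1.1, the total variation distance has a limit smaller than $1$. ∎

Unlike Theorem 1.1 of [5], items 2 and 4 impose no relation between $a_N$ and the size of the jump.

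### 2.2. A transient episode of stronger memory

**Corollary 2.2.** *Let $m=2$, $f_0=f_2$ and $D_1>D_0$. If $\ell\le n^{2/5-\varepsilon}$, any two positions of a middle segment of given length are asymptotically indistinguishable, even when this length and both spectral densities are known. If $\ell\ge n^{2/5+\varepsilon}$, then $(\hat k/N,\ \hat k/N+\hat\nu)\to(\tau_1,\tau_2)$ in probability.*

This follows from the same three results.

## 3. Proofs

Constants $c,C>0$ do not depend on $N$, $\ell$ or the scales. For operators, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Hilbert–Schmidt product.

### 3.1. Quadratic forms in growing dimension

For a tensor-valued function $T$ of a standard Gaussian vector, let $\|T\|_{k,p}=\sum_{i\le k}(\mathbb E|\nabla^iT|^p)^{1/p}$, where $|\cdot|$ is the Euclidean norm. We use two standard facts [11,15], whose constants do not depend on any dimension.

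- **(G1)** On polynomials of bounded degree, the norms $\|\cdot\|_{k,p}$ with $k\ge0$ and $1\le p<\infty$ are equivalent.
- **(G2)** The Gaussian divergence $\delta$, the adjoint of $\nabla$, is local and satisfies $\|\delta v\|_{k,2}\le C_k\|v\|_{k+1,2}$.

The next lemma uses a second Stein integration by parts to isolate the third cumulant. This idea comes from the optimal fourth moment theorem [14]; see also [9], and [8] for vectors of fixed dimension. A third-order statistic also governs the Gaussian transition of Wishart matrices [7].

**Lemma 3.1.** *Let $W$ be a standard Gaussian vector and $A_1,\dots,A_\ell$ symmetric matrices. Put $F_i=W^\top A_iW-\operatorname{tr}A_i$, $\Sigma=\operatorname{Cov}F$, $\rho^2=\|\sum_iA_i^2\|$ and $\kappa^2=\sum_{i,j,k}(\operatorname{tr}A_iA_jA_k)^2$. Then, with $C$ absolute,*
$$d_{TV}(F,\mathcal N(0,I))\le C\big(\|\Sigma-I\|_{HS}+\kappa+\rho^2\sqrt\ell\big).$$

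*Proof.* We may assume that $\|\Sigma-I\|_{HS}\le1/4$ and $\rho^4\ell\le1$. Then $A_y=\sum y_iA_i$ satisfies $\|A_y\|_{HS}\le|y|$, and $R=\sum A_i^2$ has trace at most $\ell$. Let $J$ be the matrix with columns $A_iW$. Put $\Lambda=2J^\top J$ and $H=\Lambda-\Sigma$, so that $\mathbb EH=0$.

*Step 1: localization.* Let $\mathcal V=\sum_b(\partial_bH)^2$. The entries of $H$ lie in the second chaos, so
$$\mathbb E\operatorname{tr}H^4=\tfrac12\sum_b\mathbb E\operatorname{tr}\big(\partial_bH\,\partial_b(H^3)\big)\le\tfrac32\,\mathbb E\operatorname{tr}(H^2\mathcal V).$$
By Cauchy–Schwarz, $\mathbb E\operatorname{tr}H^4\le\frac94\mathbb E\|\mathcal V\|_{HS}^2$.

Put $\Psi(B)=\sum_jA_jBA_j$. Cauchy–Schwarz gives $\|\Psi(B)\|_{HS}\le\rho^2\|B\|_{HS}$. We have $\mathcal V_{ik}=4W^\top M_{ik}W$, where
$$M_{ik}=A_iRA_k+A_i\Psi(A_k)+\Psi(A_i)A_k+\Psi(A_iA_k).$$
Thus $\sum_{i,k}\operatorname{Var}\mathcal V_{ik}\le C\sum_{i,k}\|M_{ik}\|_{HS}^2\le C\rho^6\ell$. Also
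$$y^\top(\mathbb E\mathcal V)y=4\sum_j\|A_yA_j+A_jA_y\|_{HS}^2\le16\rho^2|y|^2 .$$
It follows that $\mathbb E\operatorname{tr}H^4\le C\rho^4\ell$.

Let $\chi=\zeta(\operatorname{tr}H^4)$, where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta(0)=1$ and $\zeta=0$ on $[4^{-5},\infty)$. By (G1) and the chain rule,
$$\|1-\chi\|_{k,p}\le C_{k,p}\,\rho^4\ell. \tag{2}$$
The support of $\chi$ lies in $\Omega=\{\operatorname{tr}H^4<4^{-4}\}$, where $\frac12I\preceq\Lambda\preceq\frac32I$.

*Step 2: removing derivatives.* Let $Z\sim\mathcal N(0,I_\ell)$ be independent of $W$, and put $F_t=\sqrt tF+\sqrt{1-t}Z$. We claim that for smooth $T$ supported in $\Omega$ and $g\in C_c^\infty(\mathbb R^\ell)$,
$$|\mathbb E\langle T,(\nabla^kg)(F_t)\rangle|\le C_k\|g\|_\infty\|T\|_{k,2}. \tag{3}$$

Call a matrix function $B$ *tame* if $|\nabla^k(By)|\le C_k|y|$ on $\Omega$ for all $k\ge0$ and all constant vectors $y$, with $C_k$ absolute. If a tame $B$ acts on one index of $T$, Leibniz's rule gives $|\nabla^k(BT)|\le C_k\sum_{i\le k}|\nabla^iT|$ on $\Omega$. Products of tame matrices are therefore tame. Differentiating $B(B^{-1}y)=y$ shows by induction that the inverse of a tame $B\succeq I$ is tame.

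Both $J$ and $J^\top$ are tame. Indeed, they are linear in $W$ and bounded on $\Omega$, while $|\nabla(Jy)|=\|A_y\|_{HS}$ and $|\nabla(J^\top v)|^2=v^\top Rv$.

Let $J_t$ have as columns the gradients in $(W,Z)$ of the coordinates of $F_t$. On $\Omega$ we have $J_t^\top J_t=2t\Lambda+(1-t)I\succeq I$. Hence $U=J_t(J_t^\top J_t)^{-1}$ is tame. Since $U^\top J_t=I$,
$$\mathbb E\langle T,(\nabla^kg)(F_t)\rangle=\mathbb E\langle\delta(UT),(\nabla^{k-1}g)(F_t)\rangle .$$
Iterating and using (G2) proves (3).

*Step 3: interpolation.* Let $|g|\le1$ and $\varphi(t)=\mathbb E[\chi g(F_t)]$. We use the identity $\mathbb E[(W^\top BW-\operatorname{tr}B)u]=\mathbb E[W^\top B\nabla u]$, first for the $F_i$ and then for the $H_{ik}$. Together with integration by parts in $Z$, it gives
$$\begin{aligned}2\varphi'(t)&=t^{-1/2}\,\mathbb E\langle T_1,\nabla g\rangle+\mathbb E\langle\chi(\Lambda-I),\nabla^2g\rangle\\&=t^{-1/2}\,\mathbb E\langle T_1,\nabla g\rangle+\mathbb E\langle T_2,\nabla^2g\rangle+4\sqrt t\,\mathbb E\langle T_3,\nabla^3g\rangle.\end{aligned}$$
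Here the derivatives of $g$ are evaluated at $F_t$, and
$$T_1=J^\top\nabla\chi,\quad (T_2)_{ik}=\chi(\Sigma-I)_{ik}+2(J^\top A_k\nabla\chi)_i,\quad (T_3)_{ikj}=\chi\,W^\top A_iA_kA_jW .$$
The map $v\mapsto(A_kv)_k$ has norm $\rho\le1$, so (2) gives
$$\|T_1\|_{1,2}+\|T_2\|_{2,2}\le C(\|\Sigma-I\|_{HS}+\rho^4\ell).$$
Since $\sum_{i,k,j}\|A_iA_kA_j\|_{HS}^2\le\rho^4\ell$, Hölder's inequality and (G1) give $\|T_3\|_{3,2}\le C(\kappa+\rho^2\sqrt\ell)$. Now apply (3), integrate in $t$, and remove $\chi$ at $t=0$ and $t=1$ by (2). ∎

### 3.2. Structure of the diagram

For every $M$, we have $|\hat\phi_j(u)|\le C_M(1+|u|)^{-M}$ and $|\hat\phi_j'(u)|\le C_M|u|^{-D_j/2}(1+|u|)^{-M}$. Hence $\int x^2\phi_j^2<\infty$, and
$$\eta_q:=\max_j\big(\|b_{j,q}\|_\infty+\|b_{j,q}\|_2+\|ub_{j,q}'\|_2\big)$$
decays faster than any power of $|q|$. Differentiation in $\log r$ gives
$$\big\|\theta_{j,r}\sqrt r\,b_{j,q}(r\cdot)-\theta_{j,s}\sqrt s\,b_{j,q}(s\cdot)\big\|_2\le C\eta_q|\log(r/s)|. \tag{4}$$

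Write $g_{r,p}=r^{-1/2}g(\cdot/r-p)$, and let $\mathcal M[h]$ be the Fourier multiplier with symbol $h$. By Poisson summation,
$$B_{j,r}:=\sum_{p\in\mathbb Z}(\phi_j)_{r,p}\otimes(\phi_j)_{r,p}=\sum_{q\in\mathbb Z}B_{j,r,q},\qquad B_{j,r,q}=\mathbf e(qx/r)\,\mathcal M[b_{j,q}(r\cdot)] .$$
Put $B^0_{j,r}=B_{j,r,0}$ and $B^1_{j,r}=B_{j,r}-B^0_{j,r}$. These operators are uniformly bounded.

Let $x_j=k_j/a$ and $I_j=[x_j,x_{j+1}]$. On $\mathcal H=\bigoplus_jL^2(\mathbb R)$, define
$$A_r^i=\sqrt{r/n}\,\bigoplus_j\theta_{j,r}1_{I_j}B^i_{j,r},\qquad i=0,1 .$$
Let $W$ be an isonormal process on $\mathcal H$. For symmetric $A$ of finite rank, define $Q(A)$ linearly from $Q(\xi\otimes\xi)=W(\xi)^2-\|\xi\|^2$. Then $\operatorname{Cov}(Q(A),Q(A'))=2\langle A,A'\rangle$.

**Lemma 3.2.** *The series can be realized so that, for all $r\le n$,*
$$V_r:=\sqrt{n/r}\,(S_r/\mu_r-1)=\mathbb EV_r+Q(A_r),\qquad A_r=A_r^0+A_r^1+E_r,$$
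*where $A_r$ is symmetric of finite rank, and*
$$\|A_r\|+\|E_r\|_{HS}\le C\sqrt{r/n},\qquad|\mathbb EV_r|\le C\big(\sqrt{r/n}+\sqrt{n/r}\,(ra)^{-2}\big).$$
*Moreover, $\|[1_I,B^1_{j,r}]\|_{HS}\le C$ for every bounded interval $I$.*

*Proof.* In segment $j$, represent $X_t$ by the function in the $j$th summand whose Fourier transform is $\sqrt{2\pi f_j(u/a)/a}\,e^{-iut/a}1_{|u|\le\pi a}$. Write $e_X(ra,rap)=W(\xi^{r,p})$.

If $[rp,rp+r]\subset I_j$, Poisson summation gives $\xi^{r,p}=(ra)^{D_j/2}g_{r,p}$, where
$$\hat g(v)=\sqrt{2\pi f_j^*\big(v/(ra)\big)}\;|v|^{-D_j/2}\,1_{|v|\le\pi ra}\sum_k\hat\psi(v+2\pi kra).$$
Assumptions LRD and W give $\|g-\phi_j\|_2\le C(ra)^{-2}$.

At most $m$ values of $p$ straddle a change. For these, the weights restricted to one segment form a trigonometric polynomial $h$ with $\|h\|_\infty^2\le Cra$ and $\|h\|_2\le C$. Splitting $\int|h|^2f_j$ at $|\lambda|=1/(ra)$ gives $\|\xi^{r,p}\|^2\le C\mu_r$.

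Let $T$ have columns $\mu_r^{-1/2}\xi^{r,p}$, and put $A_r=\sqrt{r/n}\,TT^*$. Segment $j$ contains $n\nu_j/r+O(1)$ of the intervals $[rp,rp+r]$, and $\sum_j\nu_j\beta_j\theta_{j,r}=1$. This gives the bound on $\mathbb EV_r$.

Let $T_0$ have columns $\theta_{j,r}^{1/2}(\phi_j)_{r,p}$ for the interior values of $p$, and $0$ for the others. Then
$$\|T_0\|\le C,\qquad\|T-T_0\|_{HS}^2\le C(1+na^{-4})\le C.$$
Hence $\|T\|\le C$ and $\|TT^*-T_0T_0^*\|_{HS}\le C$.

It remains to insert the cutoffs. Drop the index $j$, and let $\mathcal P=\{p:[rp,rp+r]\subset I\}$. For each $y$, the indicators $1_{\mathcal P}(p)$ and $1_I(r(y+p))$ differ for at most $C(1+|y|)$ values of $p$. Since $\|B_r\|\le C$,
$$\Big\|\sum_{p\in\mathcal P}\phi_{r,p}\otimes\phi_{r,p}-1_IB_r\Big\|_{HS}^2\le C\sum_p\|(1_{\mathcal P}(p)-1_I)\phi_{r,p}\|_2^2\le C\int(1+|y|)\phi(y)^2dy .$$
This bounds $E_r$. Taking adjoints also bounds $[1_I,B_r]$. Since $B_r^0$ is the average of the translates of $B_r$, the commutator bound holds for $B_r^0$, and hence for $B_r^1$. ∎

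From the integral kernels, with $j$ omitted,
$$\langle1_IB_{r,q},1_IB_{s,q'}\rangle=\int_I\mathbf e\Big(\Big(\frac qr-\frac{q'}s\Big)x\Big)dx\cdot\frac1{2\pi}\int b_q(ru)\overline{b_{q'}(su)}\,du . \tag{5}$$
Thus $2\langle A_r^0+A_r^1,A_s^0+A_s^1\rangle=\Gamma_{rs}+\Xi_{rs}$, where
$$|\Xi_{rs}|\le C\sum_{qs\ne q'r}\eta_q\eta_{q'}\frac{rs}{n|qs-q'r|},\qquad\|\Xi\|_{HS}^2\le C\frac{\ell^5}{n^2}. \tag{6}$$
For the second bound, apply Cauchy–Schwarz in $(q,q')$. If $q\neq0$, the map $s\mapsto qs-q'r$ is injective, so the inverse squares of its nonzero values have a bounded sum. If $q=0$, exchange the roles of $r$ and $s$.

Let $\Gamma^0_{rs}=2\langle A_r^0,A_s^0\rangle$, which is the term $q=q'=0$ of (1), and let $\Gamma^1=\Gamma-\Gamma^0$. For $q\neq0$, the equation $q/r=q'/s$ determines $s$, so
$$\sum_s|\Gamma^1_{rs}|\le C . \tag{7}$$

The next proof is a diagonal-dominance argument for integer dilations, of a kind familiar from [10].

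**Lemma 3.3.** *We have $0\preceq\Gamma^0\preceq\Gamma$, $\Gamma_{rr}\le C$ and $\Gamma\succeq cI$, uniformly in $\ell$.*

*Proof.* The diagonal bound follows from (1). Grouping its terms by $\omega=q/r$ gives
$$y^\top\Gamma y=\frac1\pi\sum_j\nu_j\sum_{\omega\in\mathbb Q}\int\Big|\sum_{r:\,r\omega\in\mathbb Z}y_r\theta_{j,r}\sqrt r\,b_{j,r\omega}(ru)\Big|^2du, \tag{8}$$
which proves the first assertion.

The entire functions with $|\Phi(z)|\le e^{|\Im z|}$ and $|\Phi(0)|\ge1/2$ form a compact family. For none of them does $\Phi(v)\Phi(v+2\pi)$ vanish identically on $[0,1]$. By translation and the Phragmén–Lindelöf theorem, there is therefore an absolute $c_0>0$ such that
$$\sup_{v\in\mathbb R}|\Phi(v)\Phi(v+2\pi)|\ge2c_0\sup_{\mathbb R}|\Phi|^2$$
for every entire $\Phi$ of exponential type at most $1$ that is bounded on $\mathbb R$.

Choose an integer $M$ with $\sum_{k\ge2}k^{1/2-2M}\le c_0/2$, and take $\Phi(z)=z^M\hat\psi(z)$. On some interval $\mathcal J$ we have $|\Phi(v)\Phi(v+2\pi)|\ge c_0\sup_{\mathbb R}|\Phi|^2$. Fix a dominant $j$. For $v\in\mathcal J$, the definition of $b_{j,k}$ gives
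$$|b_{j,k}(kv)|\le c_0^{-1}k^{-2M}|b_{j,1}(v)|.$$

Put $z_r=y_r\theta_{j,r}$ for $r\le\ell$, and $z_r=0$ for $r>\ell$. Keep in (8) only this $j$ and the frequencies $\omega=1/d$, $d\ge1$. The triangle inequality for the Euclidean norm in $d$ gives
$$y^\top\Gamma y\ge\frac{\nu_j}\pi\int_{\mathcal J}\sum_d\Big|\sum_kz_{kd}\sqrt k\,b_{j,k}(kv)\Big|^2dv\ge\frac{\nu_j}{4\pi}|z|^2\int_{\mathcal J}|b_{j,1}|^2 .$$
Finally, $\theta_{j,r}\ge c$ because $j$ is dominant. ∎

**Lemma 3.4.** *For $\ell\le\sqrt n$ and every $\epsilon>0$,*
$$\sum_{r,s,t\le\ell}(\operatorname{tr}A_r^1A_s^1A_t^1)^2\le C_\epsilon\ell^\epsilon\Big(\frac{\ell^2}n+\frac{\ell^5}{n^2}\Big).$$

*Proof.* It suffices to treat one segment $I$. Insert $1_I+1_{I^c}$ between the factors $B^1$ of $1_IB_r^1B_s^1B_t^11_I$. Every term containing $1_{I^c}$ has two off-diagonal blocks, each of bounded Hilbert–Schmidt norm by Lemma 3.2. Hence
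$$\operatorname{tr}(1_IB^1_r1_IB^1_s1_IB^1_t)=\operatorname{tr}(1_IB^1_rB^1_sB^1_t1_I)+O(1).$$
After normalization, the $O(1)$ terms contribute at most $C\ell^6/n^3\le C\ell^2/n$ to the sum.

Put $\omega=q/r+q'/s+q''/t$. Then $B_{r,q}B_{s,q'}B_{t,q''}=\mathbf e(\omega x)\mathcal M[g]$, where $g$ is a product of translates of the three symbols. In particular $\|g\|_1\le\eta_q\eta_{q'}\eta_{q''}/\sqrt{rs}$. The compression of this operator to $I$ has trace $(2\pi)^{-1}\int g\cdot\int_I\mathbf e(\omega x)dx$. By Cauchy–Schwarz, it remains to bound
$$\frac\ell n\sum_{q,q',q''\ne0}\eta_q\eta_{q'}\eta_{q''}\sum_{r,s,t\le\ell}\min\big(1,(n\omega)^{-2}\big). \tag{9}$$

The integer $h=rst\,\omega$ satisfies $|\omega|\ge|h|/\ell^3$ and
$$(qs+q'r)(qt+q''r)=qh+q'q''r^2 .$$
If this product vanishes, then $\omega$ equals $q''/t$ or $q'/s$. There are at most $2\ell^2$ such triples, and they contribute at most $2\ell^4/n^2\le2$ to the inner sum.

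Otherwise, the divisor bound leaves at most $C_\epsilon(|qq'q''|\ell)^\epsilon$ pairs $(s,t)$ for each $(r,h)$. Moreover,
$$\sum_{r\le\ell}\sum_{h\in\mathbb Z}\min\Big(1,\frac{\ell^6}{n^2h^2}\Big)\le C\ell\Big(1+\frac{\ell^3}n\Big).$$
Substituting in (9) and using the decay of $\eta_q$ completes the proof. ∎

### 3.3. Proof of Theorem 1.1

For a family of operators $Y=(Y_r)_{r\le\ell}$, put $\tilde Y_i=\sum_r(\Gamma^{-1/2})_{ir}Y_r$ and
$$\mathsf H(Y)^2=\sum_r\|Y_r\|_{HS}^2,\qquad\mathsf R(Y)^2=\Big\|\sum_rY_rY_r^*\Big\|,\qquad\mathsf B(Y)=\sup_{|y|=1}\Big\|\sum_ry_rY_r\Big\|_{HS}.$$
By Lemma 3.3, passing from $Y$ to $\tilde Y$ multiplies these quantities by at most $C$. Hence
$$\mathsf R(\tilde A)+\mathsf R(\tilde A^1)+\mathsf H(\tilde E)\le C\ell/\sqrt n .$$
We apply Lemma 3.1 to the finite-rank family $\tilde A$. The last term of its bound is $O(\ell^{5/2}/n)\to0$.

*Covariance.* Since $\Gamma^0\preceq\Gamma$, we have $\mathsf B(\tilde A^0)\le1$. By (6), $\mathsf B(\tilde A^0+\tilde A^1)\le C$. Since $\mathsf B\le\mathsf H$, it follows that $\mathsf B(\tilde A^1)$ and $\mathsf B(\tilde A)$ are bounded too. Using $\sum_{i,k}\langle\tilde E_i,Y_k\rangle^2\le\mathsf H(\tilde E)^2\mathsf B(Y)^2$ and (6), we get
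$$\|\Sigma-I\|_{HS}\le C\big(\ell^{5/2}/n+\ell/\sqrt n\big)\to0.$$

*Third cumulants.* In the space of Hilbert–Schmidt operators, let $\Pi$ be the orthogonal projection onto the span of $\{A^0_{k^2}:k^2\le\ell\}$. By (4), $\|(1-\Pi)A_r^0\|_{HS}\le Cr^{-1/2}$. Therefore
$$\mathsf H(\tilde A^0)^2\le\sqrt\ell\;\mathsf B(\tilde A^0)^2+C\sum_{r\le\ell}r^{-1}\le C\sqrt\ell,$$
and so $\mathsf H(\tilde A-\tilde A^1)^2\le C\sqrt\ell$. For any three families,
$$\sum_{i,j,k}(\operatorname{tr}Y_iY_j'Y_k'')^2\le\mathsf B(Y'')^2\sum_{i,j}\|Y_iY_j'\|_{HS}^2\le\mathsf H(Y)^2\,\mathsf R(Y')^2\,\mathsf B(Y'')^2 .$$
In $\operatorname{tr}\tilde A_i\tilde A_j\tilde A_k$, replace $\tilde A$ by $\tilde A^1$ one factor at a time. By cyclicity, this inequality applies to each error with $Y=\tilde A-\tilde A^1$. Together with Lemmas 3.3 and 3.4, it gives, for small $\epsilon$,
$$\kappa^2\le C\frac{\ell^{5/2}}n+C_\epsilon\ell^\epsilon\Big(\frac{\ell^2}n+\frac{\ell^5}{n^2}\Big)\to0 .$$

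*Mean.* By Lemma 3.2, $|\Gamma^{-1/2}\mathbb EV|^2\le C(\ell^2/n+n/a^4)\to0$. Lemma 3.1 therefore gives $d_{TV}(V,G)\to0$, where $G\sim\mathcal N(0,\Gamma)$.

*Logarithms.* The vector $V$ is the image of the vector in the theorem under the injective map
$$\mathcal T(y)_r=\sqrt{n/r}\,\big(e^{y_r\sqrt{r/n}}-1\big).$$
It remains to show that $d_{TV}(\mathcal T(G),G)\to0$. Put $U=\mathcal T(G)-G$. The log-Jacobian of $\mathcal T$ at $G$ has mean zero. By Gaussian integration by parts, the Kullback–Leibler divergence of $\mathcal T(G)$ from $G$ is thus
$$\mathbb E\big[G^\top\Gamma^{-1}U+\tfrac12U^\top\Gamma^{-1}U\big]\le\sum_r\big(e^{r\Gamma_{rr}/(2n)}-1\big)+C\,\mathbb E|U|^2\le C\ell^2/n .$$
Pinsker's inequality concludes the proof. ∎

### 3.4. Proof of Proposition 1.3

By Theorem 1.1, we may replace $\log S_r$ by $\log\mu_r+\sqrt{r/n}\,(G^0_r+G^1_r)$ for $r\le2L+d$. Here $G^0$ and $G^1$ are independent centered Gaussian vectors with covariances $\Gamma^0$ and $\Gamma^1$. In particular $\log_2(S_2/S_1)\to D$ in probability.

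For $L\le r<2L$, we have $\Delta^d\log\mu_r=O(L^{-d})=o(n^{-1/2})$. By (4), $\Delta^dG_r^0=O(1/L)$ in $L^2$. Hence, uniformly in $r$,
$$\sqrt{n/r}\,\Delta^d\log S_r=\Delta^dG_r^1+o(1)\quad\text{in }L^2.$$

Uniformly in $r$, $\Gamma^1_{rr}\to\sigma^2(D)/(\tau_{j+1}-\tau_j)$. If $r\ge L$ and $0<|r-s|\le d$, then $q/r=q'/s\ne0$ forces $|q|\ge L/d$, so $\Gamma^1_{rs}\to0$ uniformly. The expectation of $L^{-1}\sum_r(\Delta^dG^1_r)^2$ therefore tends to $\binom{2d}d\sigma^2(D)/(\tau_{j+1}-\tau_j)$. Its variance is $O(1/L)$ by (7). ∎

### 3.5. Proof of Theorem 1.4

All scales now lie in $[L,2L]$, and $L^2\le n\le L^{5/2}$ for large $N$. Put
$$Z_r=\sqrt{\frac nL}\,\frac{S_{r+1}-S_r}{\mu_L},\qquad P_0(x)=\frac n{L^3}\sum_rw\Big(\frac rL\Big)Z_r^2\,\mathbf e\Big(\frac{-x}{r(r+1)}\Big).$$
Then $P=(\mu_L/S_L)^2P_0$. By Lemma 3.2 and (5), $\|A_r\|_{HS}\le C$ and $S_L/\mu_L\to1$ in probability.

Let $c_r=\sqrt{r/L}\,\mu_r/\mu_L$, so that $c_{r+1}-c_r=O(1/L)$. We have $Z_r=z_r+Q(Y_r)$, with $z_r=\mathbb EZ_r$ and $Y_r=c_{r+1}A_{r+1}-c_rA_r$. Lemma 3.2 and (4) give
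$$z_r^2\le C\Big(\frac n{L^3}+\frac Ln\Big)\le\frac C{\sqrt L},\qquad\|Y_r\|^2\le\frac CL,\qquad\|Y_r-c_r(A^1_{r+1}-A^1_r)\|_{HS}\le\frac C{\sqrt L}. \tag{10}$$

*Fluctuations.* The bounds (6) also apply to $2\langle A_r^1,A_s^1\rangle-\Gamma^1_{rs}$. With (7) and (10), they give
$$\sum_{r,s}\langle Y_r,Y_s\rangle^2\le C(L+L^5/n^2)\le CL,\qquad\sum_{r,s}|\langle Y_r,Y_s\rangle|\le CL^{3/2}.$$
The cumulant formula for Gaussian quadratic forms gives
$$|\operatorname{Cov}(Q(Y_r)^2,Q(Y_s)^2)|\le8\langle Y_r,Y_s\rangle^2+48\|Y_r\|^2\|Y_s\|_{HS}^2 .$$
So for bounded weights $u_r$, both $\sum u_rQ(Y_r)^2$ and $\sum u_rz_rQ(Y_r)$ have variance $O(L)$. The standard deviation of $P_0(x)$ is therefore $O(nL^{-5/2})$, a negative power of $n$. Apply (G1) with a large $p$, and take a union bound over the integers $x\le n$. This gives
$$\max_x|P_0(x)-\mathbb EP_0(x)|=O_P(n^{-c}). \tag{11}$$

*Expectation.* By (10), $\mathbb EZ_r^2=2c_r^2\|A_{r+1}^1-A_r^1\|_{HS}^2+O(L^{-1/2})$. Expand this norm with (5).

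If $q\ne q'$, $|q|,|q'|\le L/2$ and $s,s'\in\{r,r+1\}$, then $|q/s-q'/s'|\ge1/(4L)$. By the decay of $\eta_q$, the terms with $q\ne q'$ thus total $O(L/n)$. In the terms with $q=q'$, (4) lets us replace the weighted symbols at $r+1$ by those at $r$, at a cost $O(1/L)$. Since $\|b_{j,-q}\|_2=\|b_{j,q}\|_2$, we obtain
$$\mathbb EZ_r^2=\frac2{\pi n}\sum_j\theta_{j,L}^2\Big(\frac rL\Big)^{2D_j+1}\sum_{q\ne0}\|b_{j,q}\|_2^2\int_{I_j}\Big(1-\mathbf e\Big(\frac{qy}{r(r+1)}\Big)\Big)dy+O(L^{-1/2}). \tag{12}$$

Define
$$K_\alpha(y)=\frac1L\sum_rw\Big(\frac rL\Big)\Big(\frac rL\Big)^\alpha\mathbf e\Big(\frac y{r(r+1)}\Big).$$
This function is bounded, and for every $M$,
$$|K_\alpha(y)|\le C_M(1+|y|/L^2)^{-M}\qquad\text{if }|y|\le L^3/4 . \tag{13}$$
To see this, use Poisson summation to write
$$K_\alpha(y)=\sum_{h\in\mathbb Z}\int w(u)u^\alpha\,\mathbf e\Big(\frac{y}{L^2u(u+1/L)}-hLu\Big)du.$$
The derivative of the phase has modulus at least $c|y|/L^2$ if $h=0$, and at least $|h|L/2$ otherwise. Its higher derivatives are $O(|y|/L^2)$. Repeated integration by parts proves (13).

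Let $L\sqrt n\le x\le n$. The term $1$ in the integral in (12) contributes $O(nL^{-2}(x/L^2)^{-M})$ to $\mathbb EP_0(x)$, which is $O(n^{-c})$ for large $M$. Integrate the other term, and use $r(r+1)=r^2+O(L)$ in the amplitude. For non-dominant $j$, we have $\theta_{j,L}=O(n^{-c})$. Thus, uniformly in $x$,
$$\mathbb EP_0(x)=\frac i{\pi^2}\sum_{j\text{ dominant}}\theta_{j,L}^2\sum_{q\ne0}\frac{\|b_{j,q}\|_2^2}q\big[K_{2D+3}(qx_{j+1}-x)-K_{2D+3}(qx_j-x)\big]+O(n^{-c}). \tag{14}$$
The terms with $|q|+1>L^3/(4n)$ total $O(n^{-c})$, and (13) applies to all the others.

*The first peak.* Put $x^\dagger=k^\dagger/a$. In (14), each multiple of an endpoint is either nonpositive or at least $x^\dagger$. So if $L\sqrt n\le x\le x^\dagger-L^2\log n$, every argument of $K_{2D+3}$ has modulus at least $L^2\log n$. On this range, (13) gives $|\mathbb EP_0(x)|\le C(\log n)^{-2}$.

Now take $x=[x^\dagger]$. By Assumption C, $x^\dagger$ is an endpoint of exactly one dominant segment. The corresponding term with $q=1$ contains
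$$K_{2D+3}(x^\dagger-x)\longrightarrow\int w(u)u^{2D+3}du>0 .$$
Its coefficient is bounded away from zero, since $\theta_{j,L}\ge c$ and $b_{j,1}\not\equiv0$. All other arguments have modulus at least $cn$. Hence $|\mathbb EP_0([x^\dagger])|\ge c$ for large $N$.

By (11), with probability tending to one, $x^\dagger-L^2\log n\le\hat x\le x^\dagger$. Dividing by $n$ proves the theorem. ∎
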